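# The Worst-Case Coverage of Distribution-informed Conformal Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-informed Conformal Ranking (DCR) and its Monte-Carlo version (MDCR) calibrate rank prediction sets by imputing the unobserved calibration ranks from a Negative Hypergeometric law. Both are stated to have miscoverage at most $\alpha$ under exchangeability. We ask what this imputation actually guarantees, and find that the answer depends on the score and on the test size $m$. For the rank-residual (RA) score, the worst-case miscoverage converges to exactly $2\alpha$, and i.i.d. data can approach this value. For the value-based (VA) score, it has order $\alpha\log(1/\alpha)+\sqrt{\alpha/m}$. For large samples the leading constant is one as $\alpha\to0$, and for a single test item the limit is exactly $\sqrt{2\alpha}$. The stated guarantees therefore fail. Our finite-sample upper bounds replace them and show how far the nominal level must be lowered.

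## 1 Introduction

In full ranking, we know the relative order of $n$ calibration items and want prediction sets for the ranks of $m$ test items among all $n+m$. The calibration scores depend on absolute ranks, which are not observed. Fermanian et al. (2025) bound these ranks by an envelope, which is valid but conservative. Liao et al. (2026) instead average over the law of an absolute rank given the relative rank (DCR), or sample from it (MDCR). They report much smaller sets and state coverage $1-\alpha$ for both methods.

However, that law conditions on the relative rank alone, whereas a score also involves the model's prediction. Given both, the absolute rank need not be Negative Hypergeometric: for a perfect model it is a constant. Imputation thus adds an error to each rank. These errors are strongly correlated across items, and their size varies along the ranking. *How much coverage can they cost?*

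We answer this for both methods and both scores of Liao et al. (2026). Our contributions are as follows.

- **RA score.** The miscoverage is at most $2\alpha+O(\min(n,m)^{-1/4})$, and the factor two is sharp.
- **VA score.** No constant factor suffices. The worst case has order $\alpha\log(1/\alpha)+\sqrt{\alpha/m}$, and we identify the leading constant for large samples. The upper bound holds for every score that produces intervals.
- **One test item.** The worst case tends to $\sqrt{2\alpha}$. Nominal 90% sets can have coverage near 55%, however large the calibration set is.

To our knowledge, these are the first correct distribution-free coverage bounds for either method.

## 2 Background

**Full ranking setup.** Write $N=n+m$, $p=n/N$ and $\nu=\min(n,m)$, and assume $1/n\le\alpha\le1/2$. The pairs $(X_i,Y_i)_{i\in[N]}$ are exchangeable, and the $Y_i$ have no ties.

We condition on the multiset of pairs, called the *population*, and name each item by its absolute rank $r\in[N]$. The calibration set $I=\{c_1<\dots<c_n\}$ is then a uniform $n$-subset of $[N]$, and a given test item is uniform on its complement. Conversely, any fixed population listed in random order is exchangeable.

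Let $\pi(r)$ be the predicted rank of item $r$. For a real-valued model, let $v_1\le\dots\le v_N$ be its sorted outputs. The score of item $r$ at a candidate rank $x$ is
$$\textbf{(RA)}\quad s_r(x)=|x-\pi(r)|,\qquad\qquad \textbf{(VA)}\quad s_r(x)=|v_x-v_{\pi(r)}|.$$
Its true score is $S_r=s_r(r)$. Both are *interval scores*: every sublevel set of $s_r$ is an interval.

A threshold $s^*$ *misses* item $t$ if $S_t>s^*$. The false coverage proportion (FCP) is the fraction of test items missed. Its mean is the miscoverage.

**DCR and MDCR.** Let $I'=\{c'_1<\dots<c'_n\}$ be an independent copy of $I$. The law of $c'_i$ is the shifted Negative Hypergeometric law of Liao et al. (2026, Proposition 3.1). Given $I$, let $\tilde c_1,\dots,\tilde c_n$ be independent draws from these laws. Put $a=\lfloor(n+1)\alpha\rfloor$ and
$$\Lambda(s)=\sum_{i=1}^n\mathbb P\big(s_{c_i}(c'_i)\ge s\mid I\big),\qquad \tilde\Lambda(s)=\sum_{i=1}^n\mathbf 1\{s_{c_i}(\tilde c_i)\ge s\}.$$
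DCR thresholds at the $(n+1-a)/(n+1)$ quantile of the mixture of the $n$ imputed score laws. MDCR thresholds at the $(n+1-a)$-th smallest sampled score. Equivalently,
$$\text{DCR misses }t\iff\Lambda(S_t)\le\frac{na}{n+1},\qquad \text{MDCR misses }t\iff\tilde\Lambda(S_t)\le a-1.\tag{1}$$
Both cutoffs lie in $[n\alpha-2,n\alpha]$.

The validity proof for DCR in Liao et al. (2026) identifies the mixture with the marginal law of a test score. The proof for MDCR asserts that sampled and true scores are exchangeable. Neither step holds in general. For a perfect model, all true RA scores vanish while the imputed ones do not.

## 3 Methodology and theoretical analysis

Let $M_{\rm RA}$, $M_{\rm VA}$ and $M_{\rm int}$ be the supremum of the miscoverage over all exchangeable laws and all models, for the RA score, the VA score and arbitrary interval scores. They depend on $(\alpha,n,m)$. **Every statement below holds for DCR and for MDCR.** The letters $c,C$ denote universal positive constants, and $C_\theta$ depends only on $\theta$.

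**The RA score loses a factor of two.** The factor-two bound for averages of p-values does not apply directly, since no imputed calibration set is exchangeable with the test item. We use a property of ranks instead. Resample the number of calibration items below an item $t$. The other counts can be updated so that none moves by more than this one does. To first order, the RA threshold then moves by no more than the imputation error at $t$. So a miss forces the imputed score of $t$ above the threshold in one of the two configurations, and each such event has probability at most $\alpha$. Appendix B makes this precise.

**Theorem 3.1 (Sharp Miscoverage for RA).** For all $n,m$,
$$M_{\rm RA}\le2\alpha+C\nu^{-1/4}.$$
Conversely, fix $\alpha$ and $\gamma<2\alpha$, and let $\nu\to\infty$. There are populations, with $\pi$ a permutation, for which $\mathbb P(\mathrm{FCP}>\gamma)\to1$. If also $m/n\to\infty$, the same holds for i.i.d. data from one fixed distribution with one fixed model. In particular, $M_{\rm RA}\to2\alpha$.

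This contradicts Theorems 3.2, 3.5 and 3.7 of Liao et al. (2026): validity of DCR, concentration of the FCP, and validity of MDCR.

**A guarantee for all interval scores.** For other scores, a common shift of ranks can affect different items very differently, so the preceding argument breaks down. What survives is that each item has a direction in which an imputation error cannot lower its score. Appendix C combines this with a weighted symmetrization between $I$ and $I'$.

**Theorem 3.2 (General Coverage Guarantee).** For all $n,m$ and $\theta\in(0,1)$,
$$M_{\rm int}\le(1+\theta)\,\alpha\log\frac{e^2}{2\alpha}+C_\theta\left(\frac{\log(1/\alpha)}n+\sqrt{\frac\alpha m}\right).$$

**The VA score attains this bound.** Suppose the model's outputs saturate. Imputing a rank too high then barely raises a score, while imputing it too low reduces the score much more. Because nearby errors move together, a fraction $x$ of the items can be missed with probability about $\alpha/x$. Integrating over $x$ produces a logarithm. The next two results are proved in Appendix D.

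**Theorem 3.3 (Sharp Miscoverage for VA).** There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, $n\ge8/\alpha$ and $m\ge1$,
$$c\left(\alpha\log\frac1\alpha+\sqrt{\frac\alpha m}\right)\le M_{\rm VA}\le M_{\rm int}\le C\left(\alpha\log\frac1\alpha+\sqrt{\frac\alpha m}\right).$$
If $\alpha\to0$, $n\alpha\to\infty$ and $m\alpha\ge1$, both quantities equal $(1+o(1))\,\alpha\log(1/\alpha)$.

**Theorem 3.4 (A Single Test Item).** For $m=1$ and fixed $\alpha$, $M_{\rm VA}\to\sqrt{2\alpha}$ as $n\to\infty$. The upper bound holds for every score.

**Remark 3.5 (Restoring Validity).** For target miscoverage $\gamma$, run either method at level $\gamma/2$ with RA. With VA, use the level solving $\alpha\log(e^2/(2\alpha))=\gamma$. Coverage is then at least $1-\gamma-o(1)$ as $\nu\to\infty$, uniformly over exchangeable laws. The first correction is optimal, and the second is optimal to leading order as $\gamma\to0$.

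## 4 Numerical illustration

The table evaluates the limiting formulas. We ran no simulations.

| Worst-case miscoverage | RA, $\nu\to\infty$ (exact) | VA, $\nu\to\infty$ (upper bound) | VA, $m=1$, $n\to\infty$ (exact) |
|---|---|---|---|
| $\alpha=0.10$ | 0.200 | 0.361 | 0.447 |
| $\alpha=0.05$ | 0.100 | 0.216 | 0.316 |
| $\alpha=0.01$ | 0.020 | 0.060 | 0.141 |

In the limit, levels $0.05$, $0.0189$ and $0.005$ respectively suffice for 90% coverage. These are worst cases, and they are compatible with the benchmark results of Liao et al. (2026).

## 5 Related work

**Uncertainty quantification for ranking.** The setting and both scores are due to Fermanian et al. (2025), building on Gazin et al. (2024). Their envelope guarantee is unaffected by our results. DCR and MDCR are due to Liao et al. (2026). Lee and Ren (2026) study a different target, the order of the test items among themselves.

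**Conformal prediction with imputed labels.** The closest guarantee is that of Stutz et al. (2023), who obtain $1-\alpha$ with one sampled label per item and $1-2\alpha$ with several. There, each sampled data set is exchangeable with the test pair. Here it is not, and a single draw (MDCR) is no safer than averaging. Einbinder et al. (2022) show that adversarial scores can break coverage under label noise. We quantify the loss for two prescribed scores under dependent noise.

**Proof techniques.** The factor two for averaged p-values goes back to Rüschendorf (1982); see also Vovk and Wang (2020). Comparing two configurations, at least one of which must win, is borrowed from the jackknife+ analysis (Barber et al., 2021). Integrating a tail of order $\alpha/x$ also gives the logarithm in Su (2018). Integrating the factor-two tail would give $2\alpha\log(1/\alpha)$ here. Our weighting removes that factor.

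## 6 Conclusion

Negative Hypergeometric imputation has distribution-free guarantees, but they are weaker than $1-\alpha$ and separate the two scores. VA adapts better locally, yet its worst-case inflation of $\alpha$ is unbounded, while that of RA is two for large samples.

Our remainder constants are not optimized, and the VA examples are exchangeable rather than i.i.d. We leave open the exact large-sample VA value at fixed $\alpha$, and the RA value at bounded $m$.

## Appendix A. Sampling without replacement

Let $H(x)=|I\cap[x]|$ and $H'(x)=|I'\cap[x]|$. Their mean is $px$ and their variance is $\sigma^2(x)=x(N-x)nm/(N^2(N-1))$. Hence
$$\tfrac\nu2\,\tfrac xN\big(1-\tfrac xN\big)\le\sigma^2(x)\le p\min(x,N-x),\qquad|\sigma^2(x)-\sigma^2(x')|\le p|x-x'|,\tag{2}$$
and therefore
$$\frac1N\sum_{r=1}^N\min\{1,1/\sigma(r-1)\}\le C\nu^{-1/2}.\tag{3}$$
We use four standard facts, which also hold for the test set with $m/N$ in place of $p$.

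**(F1)** A hypergeometric variable has moment generating function at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). So the Chernoff, Hoeffding and Bernstein bounds apply.

**(F2)** Fix an ordering of $[N]$, and let $J_\ell$ count the members of $I$ among its first $\ell$ items. Then $(J_\ell-p\ell)/(N-\ell)$ is a martingale and $J_\ell/\ell$ is a reverse martingale (Serfling, 1974). By Doob's inequality and (F1), for $\varepsilon\in(0,1)$,
$$\mathbb P\big(\min_{\ell\ge\ell_0}J_\ell/\ell<(1-\varepsilon)p\big)\le e^{-\varepsilon^2p\ell_0/2},\qquad \mathbb P\big(\max_{\ell\ge\ell_0}J_\ell/\ell>(1+\varepsilon)p\big)\le e^{-\varepsilon^2p\ell_0/3}.$$

**(F3)** $H(x)$ has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). By Berry–Esseen, the CDF of $(H(x)-px)/\sigma(x)$ is uniformly within $C/\sigma(x)$ of the normal CDF $\Phi$.

**(F4)** Conditioning on $r\in I$, or on $r\notin I$, can be realized by exchanging at most one element of $I$. This changes every count by at most one.

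Let $\Gamma_k$ be the set of the $k$ items with the largest true scores, with ties broken in a fixed way.

**Lemma A.1.** For $\theta\in(0,1)$, the variable $Z'=\max_{0\le k\le N}\{|\Gamma_k\setminus I|-(1+\theta)mk/N\}\ge0$ satisfies $\mathbb P(Z'>z)\le2e^{-\theta^2z/12}$.

*Proof.* Take $\ell_0=\lceil zN/(4m)\rceil$ and apply (F2) to $k\ge\ell_0$. The largest count with $k<\ell_0$ has mean at most $z/4$, so it exceeds $z$ with probability at most $e^{(e-1)z/4-z}\le e^{-z/2}$. ∎

## Appendix B. Proof of Theorem 3.1

Put $D_r=r-\pi(r)$. Define the linearized imputation error and its score tail by
$$e_r=\frac{H(r-1)-H'(r-1)}p,\qquad\lambda(s)=\frac1N\sum_{r=1}^N\mathbb P(|D_r+e_r|\ge s\mid I).$$

**Lemma B.1 (Coupling).** If $t$ is uniform on $[N]$ and independent of $I$, then $\mathbb P(\lambda(S_t)\le\gamma)\le2\gamma$ for every $\gamma>0$.

*Proof.* Assume $\gamma<1$. Let $\tau(I)$ be the least $s$ with $N^{-1}\sum_r\mathbb P(|D_r+e_r|>s\mid I)\le\gamma$. All supports are finite, so $\lambda(S_t)\le\gamma$ implies $S_t>\tau(I)$.

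Fix $t$. Independently draw uniform orderings of $[t-1]$ and of $\{t,\dots,N\}$, and two copies $h,\bar h$ of $H(t-1)$. Let $I$ consist of the first $h$ items of the first ordering and the first $n-h$ of the second. Define $\bar I$ likewise from $\bar h$, and put $e=(h-\bar h)/p$. Both $(I,e)$ and $(\bar I,-e)$ have the law of $(I,e_t)$.

The two sets are nested within each of the two parts. Their counting functions therefore differ by at most $|h-\bar h|$ everywhere. Replacing $I$ by $\bar I$ thus changes every $e_r$ by at most $|e|$, and $|\tau(I)-\tau(\bar I)|\le|e|$.

Suppose $S_t>\tau(I)$. If $eD_t\ge0$, then $|D_t+e|\ge S_t>\tau(I)$. Otherwise
$$|D_t-e|=S_t+|e|>\tau(I)+|e|\ge\tau(\bar I).$$
Hence $\mathbb P(S_t>\tau(I))\le2\,\mathbb P(|D_t+e_t|>\tau(I))$. The average of the right side over $t$ is at most $2\gamma$, by the definition of $\tau$. ∎

**Lemma B.2 (Linearization).** For every population and every $s$, both $\mathbb E|\Lambda(s)/n-\lambda(s)|$ and $\mathbb E|\tilde\Lambda(s)/n-\lambda(s)|$ are at most $C\nu^{-1/2}$.

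*Proof.* Since $\mathbb E|\tilde\Lambda(s)-\Lambda(s)|\le\sqrt n$, it suffices to treat $\Lambda$. Let $w_r=\mathbb P(|D_r+e_r|\ge s\mid I)$, a function of $H(r-1)$.

*Sampling error.* Given $I\cap[r-1]$, the event $r\in I$ has probability
$$p_r=p-\frac{H(r-1)-p(r-1)}{N-r+1}.$$
The martingale $\sum_rw_r(\mathbf 1\{r\in I\}-p_r)$ has variance at most $n$. By (2), $\sum_r\mathbb E|p_r-p|\le\sum_r\sqrt{p/(N-r+1)}\le2\sqrt n$. Hence
$$\mathbb E\Big|\frac1n\sum_{r\in I}w_r-\lambda(s)\Big|\le3/\sqrt n.$$

*Imputation error.* Let $r\in I$ and $h=H(r-1)$, so that $r=c_{h+1}$. The summand of $r$ in $\Lambda(s)$ differs from $w_r$ by at most $2\kappa_r$, where $\kappa_r$ is the Kolmogorov distance between $c'_{h+1}$ and $r+e_r$ given $I$. Write $\sigma=\sigma(r-1)$, and for $\sigma\ge2$ put $z=(h-p(r-1))/\sigma$. We claim that
$$\kappa_r\le C(1+|z|)/\sigma.\tag{4}$$
We may assume $|z|\le\sigma/8$. For $|y|\le\sigma/4$, set $x=r+\sigma y/p$ and $k=\lfloor x\rfloor$. By (2), we have $0\le k\le N$ and
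$$|h-pk-\sigma(z-y)|\le1,\qquad|\sigma^2(k)/\sigma^2-1|\le(\sigma|y|+1)/\sigma^2\le1/2.$$
Now use (F3), the bound $|y|\le|z|+|z-y|$, and the inequality $|\Phi(u/\sqrt b)-\Phi(u)|\le C|b-1|\,|u|e^{-u^2/3}$ for $|b-1|\le1/2$. They give
$$\mathbb P(c'_{h+1}>x)=\mathbb P(H'(k)\le h)=\Phi(z-y)+O\big((1+|z|)/\sigma\big).$$
By (F3), also $\mathbb P(r+e_r>x\mid I)=\Phi(z-y)+O(1/\sigma)$. Monotonicity in $x$ extends the comparison to $|y|>\sigma/4$, because $\Phi(-\sigma/8)=O(1/\sigma)$. This proves (4).

By (F4), $\mathbb E[|z|\mid r\in I]\le1+1/\sigma$. So $\mathbb E[\kappa_r\mid r\in I]\le C\min\{1,1/\sigma\}$, which is trivial for $\sigma<2$. By (3), $n^{-1}\mathbb E\sum_{r\in I}\kappa_r\le C\nu^{-1/2}$. ∎

**Upper bound.** The set $\{t\in[N]:S_t>s^*\}$ equals $\Gamma_k$ for a random $k$. By (1), the two lemmas and Markov's inequality,
$$\mathbb E[k/N]\le2(\alpha+\theta)+C\nu^{-1/2}/\theta.$$
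Lemma A.1 gives $\mathbb E\,\mathrm{FCP}\le(1+\theta)\mathbb E[k/N]+C/(\theta^2m)$. Take $\theta=\nu^{-1/4}/2$.

**Lower bound.** By Chebyshev's inequality, (F3) and (3), for fixed $\delta>0$ and any $y=o(\sqrt\nu)$,
$$\frac1N\sum_r\Big[\mathbb P(|e_r|\ge\delta N\mid I)+\mathbb P(|pe_r|\le y\mid I)\Big]=o_{\mathbb P}(1).\tag{5}$$
Choose $\beta<2\alpha$ and an integer $\ell\ge2$ with $\beta(1-1/\ell)>\max(\gamma,0)$. Put $d=2\lfloor\beta N/(2\ell)\rfloor$, and split $[\ell d]$ into consecutive blocks of length $d$. For $r$ in block $j<\ell$ with $r\equiv j\pmod 2$, let $\pi$ swap $r$ and $r+d$. Let $\pi$ fix all other items.

Then $(\ell-1)d$ items have score $d$, and $d$ of them lie in the two end blocks. In the other blocks, the signs of $D_r$ alternate. Unless $|e_r|\ge d$, the event $|D_r+e_r|\ge d$ requires $D_r\ne0$ and $D_re_r\ge0$. Since $|pe_r-pe_{r+1}|\le1$, two neighbors of opposite sign satisfy
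$$\mathbb P(D_re_r\ge0\mid I)+\mathbb P(D_{r+1}e_{r+1}\ge0\mid I)\le1+\mathbb P(|pe_r|\le1\mid I).$$
Pairing neighbors and using (5), we get $\lambda(d)\le\ell d/(2N)+o_{\mathbb P}(1)\le\beta/2+o_{\mathbb P}(1)$. As $\beta/2<\alpha$, Lemma B.2 and (1) show that all items of score $d$ are missed with probability tending to one. Their share of the test set tends in probability to $\beta(1-1/\ell)>\gamma$.

**I.i.d. lower bound.** Choose $\beta,\delta\in(0,1)$ with $\beta(1-\delta)>\gamma$ and $\beta/2+\beta\delta<\alpha$. Let $Y$ be uniform on $[0,1]$. Independently, let $\xi$ equal $1,-1,0$ with probabilities $\beta/2,\beta/2,1-\beta$. Put $X=(Y-\delta\xi)\bmod1$, which is also uniform, and rank by $X$.

Set $w=N^{3/4}n^{-1/4}$. Since $m/n\to\infty$, we have $w/\sqrt N\to\infty$ and $pw=o(\sqrt\nu)$. A fraction $\beta\delta+o_{\mathbb P}(1)$ of the items wrap around. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one all other items satisfy $|D_r-N\delta\xi_r|\le w$. Using (5),
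$$\lambda(N\delta-w)\le\beta\delta+\frac1N\sum_{r:\,\xi_r\ne0}\mathbb P(\xi_re_r\ge-2w\mid I,\xi_r)+o_{\mathbb P}(1).$$
The $\xi_r$ are i.i.d. and independent of $I$, so (5) shows that the middle term tends in probability to $\beta/2$. As before, all non-wrapping items with $\xi_r\neq0$ are missed with probability tending to one. Their share of the test set tends to $\beta(1-\delta)$. ∎

## Appendix C. Proof of Theorem 3.2

For an interval score, each item has a sign $\eta_r\in\{\pm1\}$ such that $s_r(x)\ge S_r$ whenever $\eta_r(x-r)\ge0$. Otherwise some sublevel set would contain points on both sides of $r$ but not $r$. Define
$$O_k(I,I')=\#\{i:c_i\in\Gamma_k,\ \eta_{c_i}(c'_i-c_i)\ge0\},\qquad B_k=O_k(I,I')+O_k(I',I).$$

**Lemma C.1 (Symmetrized Count).** For $\theta\in(0,1)$, every moment of $Z=\max_{0\le k\le N}\{(1-\theta)pk-B_k\}\ge0$ is bounded in terms of its order and $\theta$ alone.

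*Proof.* Fix $k\ge1$, and put $\mu=pk$ and $\varepsilon=\theta/7$. Let $\Gamma^+$ be the items of $\Gamma_k$ with sign $+1$.

Reveal both sets in increasing order. At rank $r$, select $I$ if $H(r-1)\ge H'(r-1)$, and select $I'$ otherwise. Let $\zeta_r$ indicate that $r$ belongs to the selected set. If $r$ is its $i$-th element, the $i$-th element of the other set is at least $r$. So $\Gamma^+$ contributes at least $\sum_{\Gamma^+}\zeta_r$ to $B_k$.

The conditional mean $q_r$ of $\zeta_r$ is the density of the selected set in $\{r,\dots,N\}$. Apply (F2) to $I$ and $I'$ with $\ell_0=\lceil\varepsilon k\rceil$. Outside an event of probability $2e^{-\varepsilon^3\mu/2}$, we have $q_r\ge(1-\varepsilon)p$ for all but the last $\ell_0-1$ ranks. Then $\sum_{\Gamma^+}q_r\ge p|\Gamma^+|-2\varepsilon\mu$.

The usual exponential supermartingale gives
$$\mathbb E\exp\Big\{-\varepsilon\sum_{\Gamma^+}\zeta_r+(1-e^{-\varepsilon})\sum_{\Gamma^+}q_r\Big\}\le1.$$
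So, outside a further event of probability $e^{-\varepsilon^2\mu}$,
$$\sum_{\Gamma^+}\zeta_r\ge(1-\varepsilon/2)\sum_{\Gamma^+}q_r-\varepsilon\mu\ge p|\Gamma^+|-\tfrac72\varepsilon\mu.$$
Reversing the ranks handles the sign $-1$. Therefore $\mathbb P(B_k<(1-\theta)pk)\le6e^{-\varepsilon^3pk/2}$.

Now suppose $Z>z\ge1$, with the maximum attained at $k$. Let $j=\lfloor pk\rfloor>z-1$ and $k_j=\lceil j/p\rceil\le k$. Then $B_{k_j}\le B_k<(1-\theta)j\le(1-\theta)pk_j$. A union bound gives $\mathbb P(Z>z)\le6\sum_{j>z-1}e^{-\varepsilon^3j/2}$. ∎

Let $G_k=\mathbb E[O_k(I,I')\mid I]$ and $Q_b=\max\{0\le k\le N:G_k\le b\}$. Define
$$\varphi(\beta)=\min_{0<u\le1}\{\beta(1+\log(1/u))+u/2\}.$$
This function is increasing and concave, with $\varphi(0+)=0$ and $\varphi(\alpha)=\alpha\log(e^2/(2\alpha))$.

**Lemma C.2 (Weighted Symmetrization).** For $b\ge1$ and $x>0$,
$$(1-\theta)\,\mathbb E[Q_b/N]\le\varphi(b/n)+C_\theta/n,\qquad\mathbb P(Q_b\ge xN)\le\frac{Cb}{nx}.$$

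*Proof.* On an enlarged probability space, write $Q_b=N\psi(U)$, with $U$ uniform and $\psi$ nonincreasing with values in $[0,1]$. Let $(I',U')$ be an independent copy of $(I,U)$, and put $W=\max(U,U')$. For any nonincreasing $f\ge0$,
$$b\int_0^1f\ \ge\ \mathbb E\big[f(U)\,O_{N\psi(U)}(I,I')\big]\ \ge\ \mathbb E\big[f(W)\,O_{N\psi(W)}(I,I')\big]\ =\ \tfrac12\,\mathbb E\big[f(W)\,B_{N\psi(W)}\big].$$
The last step swaps the two copies. Since $W$ has density $2u$ and $B_k\ge(1-\theta)pk-Z$,
$$(1-\theta)\int_0^1uf(u)\psi(u)\,du\le\frac bn\int_0^1f+\frac{\mathbb E[f(W)Z]}{2n}.\tag{6}$$

Take $f(u)=1/\max(u,u_0)$. The integral on the left is at least $\mathbb E[Q_b/N]-u_0/2$, and $\int f=1+\log(1/u_0)$. Also $\mathbb E[f(W)Z]\le\|1/W\|_{3/2}\|Z\|_3\le C_\theta$. Optimizing $u_0$ proves the first claim.

For the second, take $\theta=1/2$ and $f=\mathbf 1\{\psi\ge x\}$, and put $\rho=\int f$. Then (6) gives $x\rho^2/4\le\rho(b+\|Z\|_2/2)/n$. ∎

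**Counting test items.** Let $V_b=|\Gamma_{Q_b}\setminus I|$ and $\omega=\sqrt{mb/n}$. For $j=1,2$ and any $x>0$, Lemma C.2 and a union bound give
$$\mathbb P(V_b\ge j)\le C\omega^2/(mx)+(mx)^j.$$
Choosing $mx=\omega$ and $mx=\omega^{2/3}$ yields $\mathbb P(V_b\ge1)\le C\omega$ and $\mathbb P(V_b\ge2)\le C\omega^{4/3}$. With $Z'$ from Lemma A.1,
$$V_b\le\mathbf 1\{V_b=1\}+(1+\theta)mQ_b/N+Z'\,\mathbf 1\{V_b\ge2\}.$$
The last term has mean at most $\|Z'\|_4\,\mathbb P(V_b\ge2)^{3/4}\le C_\theta\omega$. Hence
$$\frac{\mathbb EV_b}m\le\frac{1+\theta}{1-\theta}\,\varphi(b/n)+C_\theta\Big(\frac1n+\sqrt{\frac b{nm}}\Big).\tag{7}$$

**DCR.** If $t$ is the $k$-th item in score order, then $\Lambda(S_t)\ge G_k$. By (1), every missed item lies in $\Gamma_{Q_{n\alpha}}$. Apply (7) with $b=n\alpha$ and rename $\theta$.

**MDCR.** Define $\tilde O_k$ like $O_k$, with $\tilde c_i$ in place of $c'_i$. Every missed item lies in $\Gamma_{\tilde Q}$, where $\tilde Q=\max\{k:\tilde O_k\le a-1\}$. Let $\mathsf b\ge a$ be independent of $I$, with $\mathbb P(\mathsf b>a+x)=e^{-x^2/(2(a+x))}$. Given $I$, the count $\tilde O_k$ is a sum of independent indicators with mean $G_k$. Chernoff's bound gives
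$$\mathbb P(\tilde Q\ge k\mid I)\le\mathbb P(\mathsf b\ge G_k\mid I)=\mathbb P(Q_{\mathsf b}\ge k\mid I).$$
So the miscoverage is at most $\mathbb EV_{\mathsf b}/m$. By Jensen's inequality, this is at most the right side of (7) at
$$b=\mathbb E\mathsf b\le a+\sqrt{\pi a}+4\le(1+\theta)n\alpha+C_\theta.$$
Finally use $\varphi(y\alpha)\le y\varphi(\alpha)$ for $y\ge1$, recall $n\alpha\ge1$, and rename $\theta$. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.4

By (1) and Markov's inequality, $\Lambda(S_t)\le a/2$ implies that either method misses $t$ with conditional probability at least $1/2$. If $a\to\infty$ and $\Lambda(S_t)\le\rho a$ for a fixed $\rho<1$, that probability tends to one by Chebyshev's inequality.

**Lemma D.1 (Saturating Outputs).** Let $\alpha\to0$, $n\ge1/\alpha$ and $m\ge\alpha^{-1/2}$, and put $L=\log(1/\alpha)$. There are VA populations such that, for fixed $\rho\in(0,1)$, a random test item $t$ satisfies
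$$\mathbb P(\Lambda(S_t)\le\rho a)\ge(1-o(1))\,\rho aL/n,$$
uniformly in $n$ and $m$.

*Proof.* Put $r_0=\lfloor N/2\rfloor$ and $K=\lfloor N/L^3\rfloor$. Choose increasing outputs with
$$v_j=-2\cdot4^{-j}\ \ (j\le K),\qquad v_{K+1},\dots,v_{r_0}\in[4,5],\qquad v_{r_0+j}=10-4^{-j}\ \ (j\ge1).$$
Set $\pi(r_0+j)=j$ for $j\in[K]$, $\pi(r)=r+K$ for $r\le r_0$, and $\pi(r)=r$ otherwise. Then $S_{r_0+j}=10+4^{-j}$ for $j\in[K]$.

Condition on the test item being $t=r_0+j$, where $L^4\alpha N\le j\le K$. A calibration item can reach score $S_t$ only as follows.

- An item $r_0+i$ with $j<i\le K$ never does, since its scores are below $10+2\cdot4^{-i}$.
- An item $r_0+i$ with $1\le i<j$ must be imputed at a rank at least $r_0+i$.
- Any other item must have true rank above $r_0-K$ and be imputed at a rank at most $K$.

*A likely event.* By (F4), couple $I$ with an unconditioned set whose counts $H_0$ differ by at most one. Put $\delta=5\sqrt\nu/L$. Since $\nu\ge e^{L/2}$ and $pj\ge L^4$, with probability $1-O(\alpha^2)$ we have
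$$\max_{0\le i\le K}|H_0(r_0+i)-H_0(r_0)-pi|\le\delta,$$
$$H_0(r_0+j)-H_0(r_0)\le(1+1/L)pj,\qquad H_0(r_0-K)\ge n/4+1.$$
For the first bound, apply Doob's inequality to the martingale in (F2), and then Bernstein's bound at deviation $\delta/2$. The variance proxy is $\nu K/N\le\nu/L^3$, using the complement of the set if $m<n$. The other two bounds follow from (F1).

On this event, the third kind of item contributes at most $n\,\mathbb P(H'(K)>n/4)\le ne^{-cn}=o(1)$ to $\Lambda(S_t)$. Let $F$ be the CDF of $H'(r_0)$. The first bound also holds for $H'$ with probability $1-O(\alpha^2)$. So each item $r$ of the second kind contributes at most
$$\mathbb P\big(H'(r-1)\le H(r-1)\mid I\big)\le F(H_0(r_0)+2\delta+1)+O(\alpha^2).\tag{8}$$

*Removing the shift.* The mass function $g$ of $F$ satisfies
$$\frac{g(h+1)}{g(h)}=\frac{(r_0-h)(n-h)}{(h+1)(N-r_0-n+h+1)}=\exp\Big\{O\Big(\frac{|h-pr_0|+1}\nu\Big)\Big\}\quad\text{for }|h-pr_0|\le\nu/10.$$
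By Hoeffding's inequality, $g$ puts mass at most $2\alpha^2$ outside $pr_0\pm\sqrt{\nu L}$. Let $\Delta=\lceil2\delta\rceil+2$. Since $\Delta(\sqrt{\nu L}+\Delta)/\nu\to0$, comparing masses term by term gives
$$F(h+\Delta)\le(1+o(1))F(h)+2\alpha^2\quad\text{for all }h.$$

The randomized probability integral transform provides a uniform variable $U\ge F(H_0(r_0)-1)$. Thus (8) is at most $(1+o(1))U+O(\alpha^2)$. Since $a\ge n\alpha/2$, on the likely event
$$\Lambda(S_t)\le(1+o(1))\,pjU+o(a).$$
The conditional probability that $\Lambda(S_t)\le\rho a$ is therefore at least $(1-o(1))\rho a/(pj)-O(\alpha^2)$. Each $j$ has probability $1/N$, and $\sum_j1/j=(1-o(1))L$ over the stated range. ∎

**Lemma D.2 (Boundary Shift).** For $2\le K\le N$, there is a VA population such that
$$\Lambda(S_t)\le1+\frac{mK^2}{2N}$$
whenever $2\le t\le K$ and $t$ is the only test item in $[K]$.

*Proof.* Let $\pi(1)=K$, let $\pi(r)=r-1$ for $2\le r\le K$, and let $\pi$ fix the rest. Choose $v_r-v_{r-1}=1+r/N$ for $2\le r\le K$, and $v_N-v_K<1$. Then $S_t=1+t/N$.

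Always $c'_i\ge i$, so indices $i\ge K$ have imputed scores below one. Index $1$ contributes at most one to $\Lambda(S_t)$. For $2\le i<K$, the imputation $c'_i=i$ gives score $S_i<S_t$ if $i<t$, and score zero if $i\ge t$. Such an index therefore contributes at most $\mathbb P(c'_i>i)\le mi/N$. ∎

**Proof of Theorem 3.3.** The upper bounds follow from Theorem 3.2, letting $\theta\downarrow0$ for the leading constant.

For $m\ge\alpha^{-1/2}$, Lemma D.1 with $\rho=1/2$ gives $M_{\rm VA}\ge c\alpha L$. If also $n\alpha\to\infty$, letting $\rho\uparrow1$ gives $M_{\rm VA}\ge(1-o(1))\alpha L$.

For $m\le1/\alpha$, apply Lemma D.2 with $K=\lfloor\sqrt{\alpha nN/(2m)}\rfloor$. Since $n\alpha\ge8$, we have $K\ge5$, $N\le9n/8$ and $1+mK^2/(2N)\le3n\alpha/8\le a/2$. Also $mK/N\le2^{-1/2}$. Hence
$$M_{\rm VA}\ge\frac12\cdot\frac{K-1}N\Big(1-\frac{mK}N\Big)\ge c\sqrt{\alpha/m}.$$
These bounds cover all $m$. Indeed, $\sqrt{\alpha/m}\le\alpha$ when $m>1/\alpha$, and $\sqrt{\alpha/m}\ge\alpha^{3/4}\ge c\alpha L$ when $m<\alpha^{-1/2}$. ∎

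**Proof of Theorem 3.4.** For the lower bound, use Lemma D.2 with $K=\lfloor(1-\varepsilon)N\sqrt{2\alpha}\rfloor$. Each $2\le t\le K$ has $\Lambda(S_t)\le1+(1-\varepsilon)^2N\alpha$, so it is missed with probability tending to one, uniformly in $t$. Let $\varepsilon\downarrow0$.

For the upper bound, take any score. When $t$ is the test item, $\mathbb P(c'_i=c_i\mid I)$ equals $i/N$ for $i\ge t$ and $(N-i)/N$ for $i<t$. For $0\le j<N$, the number of these probabilities that are at most $j/N$ is $(j-t+1)_++(j-N+t)_+\le j$. So the $j$-th smallest is at least $j/N$.

Let $\mathcal M$ be the set of items $t$ with $\Lambda(S_t)\le n(\alpha+\varepsilon)$ when $t$ is the test item. If $\mathcal M$ is nonempty, take its lowest-scoring member as the test item. Every other member reaches that score when its rank is imputed exactly. Therefore
$$\frac{|\mathcal M|(|\mathcal M|-1)}{2N}\le n(\alpha+\varepsilon),\qquad\text{so}\qquad\frac{|\mathcal M|}N\le\sqrt{2(\alpha+\varepsilon)}+\frac1N.$$
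DCR never misses a test item outside $\mathcal M$. By Hoeffding's inequality, MDCR does so with probability at most $e^{-2n\varepsilon^2}$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎
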